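# Consistency of one-lag specification tests for GARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a specification test that conditions only on the latest observation detects a GARCH model fitted with too few lags. The tests studied are the Kolmogorov–Smirnov and Cramér–von Mises tests of Cavaliere, Perera and Rahbek, whose consistency rests on an assumed moment condition. The answer depends on the error distribution. (i) For a generic error distribution, one lag is enough at all orders: the tests detect every under-fitted GARCH process with finite variance and a positive first ARCH coefficient. (ii) For normal errors, a class of normal scale mixtures, and alternatives that skip no lag, the tests are consistent when either model is a pure ARCH and when all orders are at most two. For the GARCH(1,1) null they are consistent outside an explicit set of codimension two. (iii) For Student $t$ errors the condition can fail: for every $q>p$ there is an ARCH($q$) process with positive coefficients against which the tests of ARCH($p$) are inconsistent.

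## 1 Introduction

The GARCH models of Bollerslev (1986) make the conditional variance of a series $\{Y_i\}$ a linear function of its past squared values. Their orders have to be chosen, so omitted lags are a basic form of misspecification. A convenient way to check a fitted variance $h_i(\hat\phi)$ is to test whether $Y_i^2/h_i(\hat\phi)$ has mean one given $Y_{i-1}$. This paper studies whether such a test detects omitted lags, which may lie arbitrarily far behind the one on which it conditions.

Tests of this kind use marked empirical processes (Stute, 1997; Koul and Stute, 1999). One lag is the natural choice in first-order Markov models (Koul, Perera and Silvapulle, 2012). With longer memory, a fixed number of lags may miss alternatives; see, for example, Hušková et al. (2016). The usual remedy is to enlarge the conditioning set. De Jong (1996) lets the number of lags grow. Escanciano (2008) and Tao, Jiang and Shao (2026) aggregate over all lags. Leucht, Kreiss and Neumann (2015) also condition on the fitted variance.

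Cavaliere, Perera and Rahbek (2021), henceforth CPR, keep the single lag and develop bootstrap tests that allow parameters on the boundary. Their consistency results, Theorems 3 and 5, assume that

$$
\mathrm E[\{h_1/h_1(\phi^*)-1\}\mathbb I(Y_0\le y)]\neq0\quad\text{for some }y, \tag{1}
$$

where $h_1$ is the true conditional variance and $\phi^*$ is the pseudo-true parameter. They regard (1) as mild but do not verify it. The condition is hard to check because neither $\phi^*$ nor the stationary law is generally available in closed form. We know of no earlier study of (1) for higher-order GARCH alternatives.

We give three answers. For a generic error distribution, the equation $\mathrm E[Y_1^2/h_1(\phi)\mid Y_0]=1$ determines the whole conditional variance among GARCH models of all orders, so (1) is automatic. For normal errors, the equation imposes explicit identities on the coefficients, and these settle the orders in common use. For Student $t$ errors we exhibit alternatives at which (1) is false, so some condition on the errors is necessary.

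The proofs examine the process near the lower edge of its support, where it is almost linear. We reach the edge by exponential tilting, a standard tool for linear processes (Davis and Resnick, 1991). For normal errors this follows a Laplace inversion, similar in spirit to the characterization of linear posterior means by Diaconis and Ylvisaker (1979). The form of the genericity statement is borrowed from Takens (1981), although the proof is different. The processes in the counterexample are the Student autoregressions of Spanos (1994) and Meitz, Preve and Saikkonen (2018); what we add is their effect on the tests.

Section 2 sets out the tests and reduces consistency to an identification problem. Sections 3, 4 and 5 treat generic, normal and Student errors. Section 6 concludes, and Appendix A contains the proofs.

## 2 Formulation of the Problem

Let $Y_i=h_i^{1/2}\varepsilon_i$, $i\in\mathbb Z$, where the errors are i.i.d. with zero mean, unit variance and distribution $F$. Call a GARCH($p_1,p_2$) parameter $\phi=(\omega,\alpha_1,\dots,\alpha_{p_1},\beta_1,\dots,\beta_{p_2})'$ *admissible* if $\omega>0$, the other entries are nonnegative, and $\sum\beta_k<1$. It defines

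$$
h_i(\phi)=b_0+\sum_{j\ge1}b_jY_{i-j}^2,\qquad b_0=\frac{\omega}{1-\sum\beta_k},\qquad b(z):=\sum_{j\ge1}b_jz^j=\frac{\sum\alpha_jz^j}{1-\sum\beta_kz^k}.
$$

We call $b=(b_0,b_1,\dots)$ the *weights* of $\phi$. The data come from the stationary process with $h_i=h_i(\theta)$, where $\theta$ is an admissible GARCH($q_1,q_2$) parameter with entries $\omega^\circ,\alpha_j^\circ,\beta_k^\circ$ and weights $c$. The null model is GARCH($p_1,p_2$), with parameter space $\Phi$.

**(A1)** $\alpha_1^\circ>0$ and $\sum\alpha_j^\circ+\sum\beta_k^\circ<1$.

**(A2)** $\Phi$ is a compact set of admissible parameters, and no admissible GARCH($p_1,p_2$) parameter has weights $c$.

Assumption (A2) says that the null model omits lags. The condition $\alpha_1^\circ>0$ cannot simply be dropped. If $h_i=\omega^\circ+\alpha_2^\circ Y_{i-2}^2$, then $Y_1$ is independent of $Y_0$, and a constant variance passes the check for every $F$.

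Let $\hat\phi$ minimize $n^{-1}\sum_{i=1}^n\{\log h_i(\phi)+Y_i^2/h_i(\phi)\}$ over $\Phi$. The minimizers of the expected criterion are the *pseudo-true values*. In sample quantities, $h_i(\phi)$ is computed from fixed initial values. The statistics of CPR are

$$
T_1=\sup_y|\mathcal U_n(y,\hat\phi)|,\qquad T_2=\int\mathcal U_n^2(y,\hat\phi)\,dG_n(y),
$$

where $G_n$ is the empirical distribution function of $Y_0,\dots,Y_{n-1}$ and

$$
\mathcal U_n(y,\phi)=n^{-1/2}\sum_{i=1}^n\Big\{\frac{Y_i^2}{h_i(\phi)}-1\Big\}\mathbb I(Y_{i-1}\le y).
$$

Their two bootstraps simulate the null model from the standardized residuals and re-estimate it. One simulates at $\hat\phi$. The other first sets to zero the entries of $\hat\phi$ below a vanishing threshold. The p-value is $p_n^*=P^*(T_j^*\ge T_j)$.

We say that $\phi$ *masks* $\theta$ if

$$
\mathrm E[h_1/h_1(\phi)\mid Y_0]=1\quad\text{a.s.} \tag{2}
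$$

Thus (1) says that $\phi^*$ does not mask $\theta$. The following lemma reduces consistency to the absence of masking.

**Lemma 1.** *Suppose that (A1)–(A2) hold and that no $\phi\in\Phi$ masks $\theta$. Then*

$$
\liminf_n n^{-1}T_1^2\ \ge\ \liminf_n n^{-1}T_2\ >\ 0\quad\text{a.s.}
$$

*If also $F$ is continuous and every pseudo-true value has $\sum\alpha_j+\sum\beta_k<1$, then $p_n^*\to0$ a.s., for both statistics and both bootstraps.*

Below, "the tests are consistent" refers to these conclusions. They require neither a unique pseudo-true value nor a rate of convergence for $\hat\phi$.

## 3 Consistency when the error distribution is generic

Fix $\kappa\ge2$. Let $\mathcal F_\kappa$ be the set of distributions with zero mean, unit variance and a finite absolute moment of order $\kappa$. It is complete under the Mallows (Wasserstein) metric $d_\kappa$. The moment assumption of CPR corresponds to some $\kappa>4$.

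**Theorem 1.**

*(a) Fix any four orders. Let $\mathcal K$ be a compact set of pairs $(\theta,\phi)$ such that $\theta$ satisfies (A1), $\phi$ is admissible and $b\ne c$. For all $F$ in an open dense subset of $\mathcal F_\kappa$, there is no pair in $\mathcal K$ for which $\phi$ masks $\theta$.*

*(b) There is a dense $G_\delta$ set $\mathcal F^\circ\subset\mathcal F_\kappa$ of continuous distributions with the following property. For every $F\in\mathcal F^\circ$, every $\theta$ satisfying (A1) and every admissible $\phi$, of any orders,*

$$
\mathrm E[Y_1^2/h_1(\phi)\mid Y_0]=1\ \text{ a.s.}\quad\Longrightarrow\quad b=c.
$$

*In particular, for $F\in\mathcal F^\circ$ the tests are consistent under (A1)–(A2).*

No alternative is excluded as non-generic: one set of error distributions serves for all nulls and all alternatives, and the fitted parameter may lie on the boundary. Part (a) also holds relative to any dense subclass of $\mathcal F_\kappa$, such as the distributions with smooth positive densities. The theorem does not decide whether a given distribution belongs to $\mathcal F^\circ$, so we turn to the two standard choices.

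## 4 Consistency when the errors are normal

### 4.1 Restrictions on a masking parameter

**(A3)** $\varepsilon_0^2$ is distributed as $\sigma^2Z^2$, where $Z$ is standard normal and $\sigma$ is independent of $Z$ and bounded away from zero. Either $\beta_1^\circ>0$, or $q_2=0$ and all $\alpha_j^\circ$ are positive.

The first requirement covers normal errors, contaminated normal errors, and mixtures with polynomial tails. The second ensures that the true variance skips no lag.

**Theorem 2.** *Suppose that (A1) and (A3) hold and that an admissible $\phi$, of any order, masks $\theta$. Then:*

1. *$b_0=c_0$ and $b_1=c_1$;*
2. *$b_j>0$ whenever $c_j>0$, and $b_{j+1}\le Cc_j$ for some $C$ and all $j\ge1$;*
3. *$\sum_j(c_j/b_j-1)^+=\sum_j(c_j/b_j-1)^-$ in $[0,\infty]$, where the sums run over all $j\ge1$ with $b_j>0$.*

By part 3, if $c_j/b_j$ has a limit in $[0,\infty]$, that limit is one. A masking parameter must therefore reproduce both the first weight and the most remote ones, and its relative errors in between must cancel.

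### 4.2 Consistency of the tests

For the models in common use, these restrictions cannot all be met.

**Theorem 3.** *Under (A1)–(A3), no admissible GARCH($p_1,p_2$) parameter masks $\theta$, and the tests are consistent, in each of the following cases.*

*(a) $p_2=0$ or $q_2=0$, the other orders being arbitrary.*

*(b) All four orders are at most two.*

*(c) The null is GARCH(1,1), $q_2\ge1$, and at least one of the equations*

$$
\sum_i\alpha_i^\circ\rho^{1-i}=\alpha_1^\circ\sum_jj\beta_j^\circ\rho^{-j},\qquad
\sum_i(i-1)\alpha_i^\circ\rho^{1-i}=\alpha_1^\circ\sum_j\binom j2\beta_j^\circ\rho^{-j} \tag{3}
$$

*fails, where $\rho>0$ solves $\sum_j\beta_j^\circ\rho^{-j}=1$. This is always so if $\min(q_1,q_2)\le2$ or $q_1=q_2=3$.*

Part (b) covers every linear alternative in the simulations of CPR. These are their DGP3 under the GARCH(1,1) null and their DGP5 under the GARCH(1,1) and GARCH(1,2) nulls.

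## 5 Inconsistency when the errors are Student $t$

A Student variable is a normal scale mixture whose scale is not bounded away from zero. This difference is enough to overturn Theorem 3(a).

**Theorem 4.** *Let $1\le p<q$, $\nu>q+3$ and $w>0$. Let the errors be Student $t_\nu$, scaled to unit variance, and let*

$$
h_i=\frac{w+Y_{i-1}^2+\dots+Y_{i-q}^2}{\nu-2}. \tag{4}
$$

*Let the null be ARCH($p$), with $\Phi$ as in (A2) and containing $\phi^*=(w,1,\dots,1)'/(\nu-q+p-2)$ in its interior. Then $\phi^*$ is the unique pseudo-true value and*

$$
\mathrm E[Y_1^2/h_1(\phi^*)\mid Y_0,\dots,Y_{1-p}]=1\quad\text{a.s.} \tag{5}
$$

*Moreover, $\mathcal U_n(\cdot,\hat\phi)$ converges weakly to a centred Gaussian process, and $\limsup_nP(T_j>\delta)<1$ for every $\delta>0$ and $j=1,2$.*

Hence no test based on $T_1$ or $T_2$ with critical values bounded away from zero is consistent against (4). For example, with $t_7$ errors,

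$$
h_i=1+0.2Y_{i-1}^2+0.2Y_{i-2}^2\quad\text{is masked by}\quad h_i(\phi^*)=1.25+0.25Y_{i-1}^2,
$$

although the omitted lag is as important as the included one. By (5), conditioning on all lags of the null model does not remove the masking.

Heavy tails are not the cause. Replace the Student scale $\sigma$ by $\max(\sigma,\sigma_0)$, for any $\sigma_0>0$, and restandardize. The tail index is unchanged, but Theorem 3(a) now applies.

## 6 Conclusion

For generic errors, one lag detects omitted lags of every order. Any proof of this must use the error distribution, since Student errors admit exact exceptions. Two questions are not settled here. For normal errors we have not excluded masking at all orders; under the GARCH(1,1) null, the first open cases are GARCH(4,3) and GARCH(3,4) processes satisfying (3). We also do not know whether (4) is the only masked Student family with positive coefficients.

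## A APPENDIX: Proofs

### A.1 Some notation and standard facts

Write $X_i=Y_i^2$, $\eta_i=\varepsilon_i^2$, $g_i=h_i(\phi)$ and $\mathrm E[V;D]=\mathrm E[V\mathbb I(D)]$. Let $\mathcal H_i$ be generated by the errors up to time $i$. Constants $C<\infty$ and $\vartheta\in(0,1)$ may change from line to line.

**(F1)** Since $c(1)<1$, iterating $X_i=\eta_i(c_0+\sum c_jX_{i-j})$ gives an $L^1$-convergent series of products of distinct $\eta$'s, with nonnegative coefficients (Giraitis, Kokoszka and Leipus, 2000). Thus $X_i$, $h_i$ and $g_i$ are nondecreasing and affine in each $\eta_l$.

**(F2)** Reweighting the law of independent variables by a nonincreasing function cannot increase the mean of a nondecreasing function (Harris, 1960). For one variable this is Chebyshev's association inequality.

**(F3)** A rational power series with nonnegative coefficients diverges at its radius of convergence, if that radius is finite. Let $f(z)=\sum_{j\ge1}f_jz^j$ be such a series, with $0<f(1)<1$, and let $\rho\in(0,1)$ solve $f(1/\rho)=1$. If $a_k$ are the coefficients of $1/(1-f)$, then $a_k\rho^{-k}$ is a renewal sequence. Hence $a_k\le\rho^k$ and $\limsup a_k^{1/k}=\rho$. If $f_1>0$, then $1/\rho$ is a simple zero of $1-f$ and the only zero in $|z|\le1/\rho$. In that case $a_k>0$ and $a_k=\rho^k\{K+O(\vartheta^k)\}$ with $K>0$.

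**(F4)** On compact sets of admissible parameters, the weights are continuous and decay uniformly at a geometric rate (Francq and Zakoïan, 2010, Chapter 7). Suppose that $\theta^{(n)}\to\theta$, where $c(1)<1$, and that $d_2(F^{(n)},F)\to0$. Couple the errors so that $\varepsilon_i^{(n)}\to\varepsilon_i$ in $L^2$. The recursion gives

$$
\mathrm E|X_0^{(n)}-X_0|\le c^{(n)}(1)\,\mathrm E|X_0^{(n)}-X_0|+o(1).
$$

So $X_i^{(n)}$ and $h_i^{(n)}$ converge in $L^1$, and $\mathrm E\sup_{\Phi}|h_i^{(n)}(\phi)-h_i(\phi)|\to0$ for compact $\Phi$.

### A.2 Some preliminary results

The first two lemmas serve Theorem 1. Masking implies

$$
\mathrm E[(h_1/g_1-1)e^{-tX_0}]=0\quad\text{for all }t>0. \tag{A.1}
$$

For $m\in(0,1)$, define $s_k$ by $\sum_{k\ge0}s_kz^k=1/\{1-mc(z)\}$. By (F3), $s_k>0$ and $s_k=\rho^k\{K+O(\vartheta^k)\}$, where $mc(1/\rho)=1$. Call $\theta$ *$m$-separated* if the $s_k$ are pairwise distinct.

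**Lemma A.1.** *Let $\theta$ satisfy (A1) and be $m$-separated. Suppose that $\zeta_i:=\eta_i-m\ge0$. Suppose also that, near zero, the law of $\zeta_0$ is a positive multiple of $\sum_{n\ge1}2^{-n}\delta_{\epsilon_n}$, where $\epsilon_n=a2^{-n^2}$ and $a>0$. Then (A.1) implies $b=c$.*

*Proof.* Put $\xi_i=h_i\zeta_i\ge0$, $h_*=c_0/\{1-mc(1)\}$ and $x_*=mh_*$. Solving $X_i=mh_i+\xi_i$ gives

$$
X_i=x_*+\sum_{k\ge0}s_k\xi_{i-k},\qquad h_i=h_*+m^{-1}\sum_{k\ge1}s_k\xi_{i-k}.
$$

Therefore

$$
h_1-g_1=r_*+\sum_{k\ge0}r_k\xi_{-k},\qquad r_k=\sum_{j=1}^{k+1}(c_j-b_j)s_{k+1-j},
$$

where $r_*=c_0-b_0+x_*\{c(1)-b(1)\}$ and $\sum|r_k|<\infty$. Since $s_0=1$, it suffices to show that $r_*$ and all $r_k$ vanish.

Let $P_t$ have density proportional to $g_1^{-1}e^{-tX_0}$. Then (A.1) reads

$$
r_*+\sum_kr_k\mathrm E_t\xi_{-k}=0. \tag{A.2}
$$

*Step 1: moment bounds.* Fix $k$ and condition on all $\eta_l$ with $l\ne-k$. By (F1), $X_0=X^\circ+B\zeta_{-k}$ and $g_1=g^\circ+B'\zeta_{-k}$, with $g^\circ\ge b_0$. Each of $B$ and $B'$ is $h_{-k}$ times a polynomial in $\eta_0,\dots,\eta_{1-k}$ with nonnegative coefficients. For $B$, this polynomial equals $s_k$ at $(m,\dots,m)$, so $B\ge s_kh_{-k}$. Under $P_t$, the conditional law of $\zeta_{-k}$ is proportional to

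$$
e^{-tBz}(1+B'z/g^\circ)^{-1}P(\zeta_0\in dz). \tag{A.3}
$$

Let $\Lambda(\tau)=\mathrm Ee^{-\tau\zeta_0}=\int_0^\infty P(\zeta_0\le x/\tau)e^{-x}dx$. The assumed law satisfies $P(\zeta_0\le2x)\le CP(\zeta_0\le x)$ for all $x>0$, so $\Lambda(\tau/2)\le C\Lambda(\tau)$. By (F2) and the bound $x^2e^{-x}\le3e^{-x/2}$, the conditional mean of $(tB\zeta_{-k})^2$ is at most $3\Lambda(tB/2)/\Lambda(tB)$. Hence, uniformly in $t$ and $k$,

$$
\mathrm E_t(ts_k\xi_{-k})^2\le C. \tag{A.4}
$$

Also $\mathrm E_t\xi_{-k}\le\mathrm E\xi_0$ by (F2). Letting $t\to\infty$ in (A.2), dominated convergence gives $r_*=0$. The same bounds show that $h_{-j}\to h_*$ and $\eta_{-j}\to m$ in $P_t$-probability for each $j\ge0$.

*Step 2: $\sum|r_k|/s_k<\infty$.* If $b(1/\rho)=\infty$, then $r_k/s_k\to-\infty$ by Fatou's lemma. Otherwise (F3) gives $r_k/s_k=L+O(\vartheta^k)$ for some $L$. It is therefore enough to exclude a nonzero limit, finite or infinite.

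With such a limit, $r_k$ eventually has constant sign and $s_k\le C|r_k|$. Apply (A.4) to the finitely many remaining terms of (A.2). This gives

$$
\mathrm E_t(X_0-x_*)=\sum_ks_k\mathrm E_t\xi_{-k}\le C/t.
$$

The left side is $-(\log Z)'(t)$, where $Z(t)=\mathrm E[g_1^{-1}e^{-t(X_0-x_*)}]$. So $Z(t)\ge Z(1)t^{-C}$ for $t\ge1$.

On the other hand, $\xi_i\ge h_*\zeta_i$. For some $\delta>0$ and all large $t$, at least $\delta\log t$ of the numbers $th_*s_k$ exceed $t^{1/2}$. Thus

$$
Z(t)\le b_0^{-1}\prod_k\Lambda(th_*s_k)\le b_0^{-1}\Lambda(t^{1/2})^{\delta\log t}.
$$

Since $\Lambda(t^{1/2})\to P(\zeta_0=0)=0$, this decays faster than every power of $t$, a contradiction.

*Step 3: a limiting identity.* Fix $\tau>0$ and $k$, and take $t=t_n=\tau/(h_*\epsilon_n)$. Normalize the law of $\zeta_0/\epsilon_n$ to have mass one at the point $1$. For large $n$ it has mass one on $(0,2^{-2n-1}]$. Its remaining mass is $O(2^n)$ and lies in $[2^{2n-1},\infty)$.

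By Step 1, $B\to h_*s_k$ and $B'$ is bounded in $P_{t_n}$-probability. The exponential factor in (A.3) therefore removes the remaining mass. So, under $P_{t_n}$, $\zeta_{-k}/\epsilon_n$ converges in law to a Bernoulli variable with mean $1/(1+e^{\tau s_k})$. As (A.4) gives uniform integrability,

$$
t_n\mathrm E_{t_n}\xi_{-k}\to\frac{\tau}{1+e^{\tau s_k}}.
$$

Multiply (A.2) by $t_n$. By (A.4) and Step 2, dominated convergence yields

$$
\sum_{k\ge0}\frac{r_k}{1+e^{\tau s_k}}=0\quad\text{for all }\tau>0.
$$

Since $s_k\to0$, the series is meromorphic in $\tau\in\mathbb C$, so it vanishes identically. If some $r_k\ne0$, choose such a $k$ with $s_k$ largest. By separation, its term is the only one with a pole at $\tau=\pi\sqrt{-1}/s_k$. This is a contradiction. ∎

**Lemma A.2.** *Every $\theta$ satisfying (A1) is $m$-separated for all but countably many $m$. For fixed $m$ and fixed orders, the $m$-separated parameters form a relatively open set.*

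*Proof.* As a function of $m$, $s_k$ is a polynomial of degree exactly $k$, with leading coefficient $c_1^k$. This proves the first claim.

For $k>q:=\max(q_1,q_2)$ we have $s_k=\sum_{j\le q}(m\alpha_j^\circ+\beta_j^\circ)s_{k-j}$. The differences $s_k-s_{k+1}$ obey the same recursion. So if $s_N>\dots>s_{N+q}$ for some $N\ge1$, the sequence is strictly decreasing from $N$ onwards. By (F3), there is such an $N$ that also has $s_N<\min_{k<N}s_k$. Near a separated parameter, separation thus follows from finitely many strict inequalities between continuous functions. ∎

In the next three lemmas, (A1) and (A3) hold and $\phi$ masks $\theta$. Let $v$ be a copy of $1/(2\sigma^2)$ independent of the process, and let $\bar v<\infty$ be its essential supremum. Put

$$
u=v/h_0,\qquad\bar u=\bar v/c_0,\qquad\mu(dt)=\mathrm E[u^{1/2};u\in dt].
$$

The density of $\eta_0$ is $x^{-1/2}\varphi(x)$, where $\varphi(x)=\pi^{-1/2}\mathrm E[v^{1/2}e^{-vx}]$. Note that $-\bar v\le\varphi'/\varphi\le0$.

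We have $h_0>c_0$ a.s., and $c_0$ is the essential infimum of $h_0$. Indeed, $\sum_{j>N}c_jX_{-j}\to0$ in $L^1$, and $(X_{-N},\dots,X_{-1})$ has a positive density given $\mathcal H_{-N-1}$. Hence $u<\bar u$ a.s., and $P(u>t)>0$ for every $t<\bar u$. By Gronwall's inequality, no finite measure $\mu'$ equivalent to the law of $u$ can therefore satisfy

$$
\mu'(dt)\le C\mu'((t,\bar u))\,dt\quad\text{on }(\bar u/2,\bar u). \tag{A.5}
$$

Write $h_1=c_1X_0+A$ and $g_1=b_1X_0+\tilde A$. By (A3) and (F3), $c_{j+1}\le Cc_j$ for $j\ge1$. Thus $0\le A-c_0\le C(h_0-c_0)$.

**Lemma A.3.** *We have $b_1>0$. Define*

$$
S=\tilde A/b_1,\qquad R=A-c_1S,\qquad W=u^{1/2}e^{-(\bar u-u)S},\qquad\Xi_t=u^{1/2}Re^{(u-t)S}.
$$

*Then $\mathrm E[WR\mid S]=0$, each $\Xi_t$ with $t>0$ is integrable, and*

$$
(c_1-b_1)\mu(dt)=\mathrm E[\Xi_t;u>t]\,dt\quad\text{on }(0,\bar u). \tag{A.6}
$$

*Proof.* Given $\mathcal H_{-1}$, the density of $X_0$ is $(\pi x)^{-1/2}\mathrm E[u^{1/2}e^{-xu}\mid\mathcal H_{-1}]$. So (2) and continuity give

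$$
\mathrm E\Big[u^{1/2}e^{-xu}\Big\{\frac{c_1x+A}{b_1x+\tilde A}-1\Big\}\Big]=0,\qquad x\ge0. \tag{A.7}
$$

Suppose that $b_1=0$. Put $\mu_1(dt)=\mathrm E[u^{1/2}/\tilde A;u\in dt]$ and $\mu_2(dt)=\mathrm E[u^{1/2}(A/\tilde A-1);u\in dt]$. Taking $x=0$ shows that $\mu_2$ has total mass zero. Dividing (A.7) by $x$ and inverting the Laplace transform gives

$$
c_1\mu_1(dt)=\mu_2((t,\bar u))\,dt.
$$

As $A$ is bounded on $\{u>\bar u/2\}$, we have $\mu_2\le C\mu_1$ on $(\bar u/2,\bar u)$. Then $\mu_1$ satisfies (A.5), which is impossible.

So $b_1>0$, and $b_1$ times the term in braces equals $c_1-b_1+R/(x+S)$. Since $e^{-xu}/(x+S)=\int_u^\infty e^{-xt}e^{(u-t)S}dt$, Laplace inversion gives

$$
(c_1-b_1)\mu(dt)+\mathrm E[\Xi_t;u\le t]\,dt=0. \tag{A.8}
$$

For $t>\bar u$ this says that $\mathrm E[WRe^{-(t-\bar u)S}]=0$. Hence $\mathrm E[WR\mid S]=0$, and so $\mathrm E[\Xi_t;S\le N]=0$ for all $t$ and $N$.

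On $\{u\le t\}$ we have $|\Xi_t|\le C|R|$. On $\{u>t\}$ the variable $A$ is bounded, and $R>0$ forces $S<A/c_1$, so $\Xi_t^+$ is bounded there. Thus $\mathrm E\Xi_t^+<\infty$. Letting $N\to\infty$ gives $\mathrm E\Xi_t^-=\mathrm E\Xi_t^+$, and (A.6) follows from (A.8). ∎

**Lemma A.4.** *$b_{k+1}\le Cc_k$ for all $k\ge1$.*

*Proof.* Let $M\ge c_0$ and $t=\bar v/(4M)$. On $\{v>\bar v/2,\ h_0\le M\}$ we have $|\Xi_t|\ge t^{1/2}e^{tS}$ once $S$ is large. By Lemma A.3 and the independence of $v$,

$$
\mathrm E[e^{tS};h_0\le M]<\infty. \tag{A.9}
$$

Put $\bar c_k=\sum_{j\ge k}c_j$. Choose $M_0$ with $P(\sum_{j\ge1}\bar c_jX_{-j}\le M_0)\ge1/2$. For $k,n\ge1$, consider the event on which

- $\sum_{j\ge1}\bar c_jX_{-k-n-j}\le M_0$;
- $2^l\le X_{-k-n+l}\le2^{l+1}$ for $0\le l\le n$;
- $X_{-j}\le1$ for $1\le j<k$.

In the second stage, $h_{-k-n+l}/2^l$ stays in $[1/C,C]$, so each step has conditional probability at least $1/C$. In the third stage the conditional variance is at most $C2^n$, so each step has conditional probability at least $2^{-n/2}/C$. The event therefore has probability at least $e^{-Cnk}$.

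On this event, $h_0\le c_0+M_0+1+2^{n+1}\bar c_k$ and $b_1S\ge2^nb_{k+1}$. By (A.9) with $M=c_0+M_0+3$,

$$
2^nb_{k+1}\le Cnk\quad\text{whenever }2^n\bar c_k\le1.
$$

If $q_2=0$, letting $n\to\infty$ gives $b_{k+1}=0$ for $k>q_1$, which suffices. Otherwise (F3) gives $c_k>0$ and $c_k\sim K\rho^k$, with $\rho$ as in (3). The largest permitted $n$ then gives $b_k=O(k^2\rho^k)$. Either $b$ has finite support, or (F3) applied to $f(z)=\sum\beta_jz^j$ improves this bound to $b_k=O(\rho^k)$. ∎

**Lemma A.5.** *Let $Q_t$ have density proportional to $We^{-tb_1S}$. For $j\ge2$, let $M_j(t)$ be the mean of $X_{1-j}$ under $Q_t$. Then $M_j(t)\le\mathrm EX_0$ and $2tb_jM_j(t)\le1$. As $t\to\infty$, we have $2tb_jM_j(t)\to1$ if $b_j>0$, and $\liminf M_j(t)>0$ if $b_j=0$.*

*Proof.* For fixed $v$, the weight $W$ is nonincreasing in $h_0$ and in $S$. So (F1) and (F2) give the first bound.

Put $k=j-1$. Given $v$ and all $\eta_l$ with $l\ne-k$, the $Q_t$-density of $X_{-k}$ is $x^{-1/2}e^{-tb_jx}$ times a nonincreasing function. This gives the second bound. By dominated convergence, the two bounds show that $S\to b_0/b_1$ in $Q_t$-probability.

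Now condition instead on $v$, $\mathcal H_{-k-1}$ and $X_{1-k},\dots,X_{-1}$. The $Q_t$-density of $x=X_{-k}$ is proportional to $x^{-1/2}e^{-tb_jx}\chi(x)$, where

$$
\chi(x)=W\prod_{i=1}^kh_{-i}^{-1/2}\varphi(X_{-i}/h_{-i}).
$$

The factors $\varphi(X_{-i}/h_{-i})$ with $i<k$ are nondecreasing in $x$. The logarithmic derivatives of $\varphi(x/h_{-k})$ and of each $h_{-i}^{-1/2}$ are bounded. That of $W$ is at least $-C(1+S)$.

Thus, with $Q_t$-probability tending to one, $\chi(x)e^{Cx}$ is nondecreasing on $(0,1]$ for a fixed $C$. The conditional mean of $X_{-k}$ is then at least the mean of the density proportional to $x^{-1/2}e^{-(tb_j+C)x}$ on $(0,1]$. That mean is asymptotic to $1/(2tb_j)$ if $b_j>0$, and is a positive constant if $b_j=0$. ∎

### A.3 Main proofs

**Proof of Lemma 1.** Let $\Delta(y,\phi)=\mathrm E[\{h_1/h_1(\phi)-1\}\mathbb I(Y_0\le y)]$, and let $G$ be the distribution function of $Y_0$. The marks are continuous in $\phi$ and bounded by $1+CX_i$. The effect of initial values decays geometrically. The ergodic theorem with finite bracketing therefore gives

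$$
\sup_{y,\phi}|n^{-1/2}\mathcal U_n(y,\phi)-\Delta(y,\phi)|\to0\quad\text{a.s.}
$$

The map $\phi\mapsto\Delta(\cdot,\phi)$ is continuous in the uniform norm. Hence $n^{-1}T_2=I(\hat\phi)+o(1)$ a.s., where $I(\phi)=\int\Delta^2(y,\phi)\,dG(y)$ is continuous.

Since $\Delta(\cdot,\phi)$ is an indefinite integral with respect to $G$, it vanishes everywhere if it vanishes $G$-a.e. So $I(\phi)=0$ would imply masking, and $\min_\Phi I>0$. As $T_2\le T_1^2$, the first claim follows.

For the second claim, it suffices to show that $n^{-1/2}T_1^*\to0$ in $P^*$-probability on almost every path. By the same uniform ergodic theorem, on almost every path each subsequence has a further subsequence along which two limits hold. The bootstrap parameter tends to a pseudo-true value $\bar\phi$. The resampling distribution tends in $d_2$ to the standardized law $\bar F$ of $Y_1/h_1^{1/2}(\bar\phi)$, which is continuous.

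Couple the bootstrap sample, as in (F4), with the stationary process $\bar Y_i$ generated by $(\bar\phi,\bar F)$. Initial values add an $L^1$ error that decays geometrically in $i$. Since $\bar Y_0$ has a continuous law, the bootstrap criterion and $n^{-1/2}\mathcal U_n^*(y,\phi)$ have the same limits as their counterparts for $\bar Y$, uniformly in $\phi$, for each $y\in[-\infty,\infty]$. Uniformity in $y$ follows because $n^{-1/2}\mathcal U_n^*$ is a difference of two nondecreasing functions with continuous limits.

The limit criterion $\mathrm E[\log\bar h_1(\phi)+\bar h_1(\bar\phi)/\bar h_1(\phi)]$ is minimized exactly where $\bar h_1(\phi)=\bar h_1(\bar\phi)$ a.s. The bootstrap estimator approaches this set, and on it the limit of $n^{-1/2}\mathcal U_n^*$ is zero. ∎

**Proof of Theorem 1.** (a) Let $\mathcal O(\mathcal K)$ be the set of $F\in\mathcal F_\kappa$ for which (A.1) fails at every pair in $\mathcal K$. By (F4), the left side of (A.1) is jointly continuous in $(F,\theta,\phi)$ for each $t$. Since $\mathcal K$ is compact, $\mathcal O(\mathcal K)$ is open.

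For density, it is enough to approximate a law $F_0$ under which $\eta_0\ge m_0$ for some $m_0>0$, because such laws are dense. To see this, replace $\varepsilon_0$ by $\varepsilon_0+\delta(J-\mathrm EJ)$, where $J=\mathbb I(\varepsilon_0\ge0)$ and $\delta>0$ is small, and rescale.

By Lemma A.2 and compactness, there are $m_0>m_1>\dots>m_N>0$ and compact sets $\mathcal K_l$ with union $\mathcal K$, such that $\theta$ is $m_l$-separated throughout $\mathcal K_l$. Let $H_m$ be the symmetric law under which $\varepsilon_0^2=m+a2^{-n^2}$ with probability $2^{-n}$, $n\ge1$, where $a>0$ is chosen to give unit variance. Define successively

$$
F_l=(1-\delta_l)F_{l-1}+\delta_lH_{m_l},\qquad l=1,\dots,N.
$$

Under $F_{l-1}$ we have $\eta_0\ge m_{l-1}>m_l$. So Lemma A.1 applies to $F_l$, and $F_l\in\mathcal O(\mathcal K_l)$ for every $\delta_l\in(0,1)$. By openness, a small enough $\delta_l$ keeps $F_l$ in $\mathcal O(\mathcal K_1),\dots,\mathcal O(\mathcal K_{l-1})$. Thus $F_N$ lies in $\mathcal O(\mathcal K)$ and can be taken arbitrarily close to $F_0$.

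(b) For fixed orders, the pairs with $\theta$ satisfying (A1), $\phi$ admissible and $b\ne c$ form a relatively open subset of a closed orthant. This subset is a countable union of compact sets. Intersect the corresponding sets $\mathcal O(\mathcal K)$ over all orders. Intersect further with the open dense sets of laws whose atoms all have mass below $1/k$, $k\ge1$. Baire's theorem and Lemma 1 complete the proof. ∎

**Proof of Theorem 2.** By Lemma A.4, $0\le\tilde A-b_0\le C(h_0-c_0)$. So $R$ and $S$ are bounded on $\{u>\bar u/2\}$. If $c_1\ne b_1$, then (A.6) shows that $\mu$ satisfies (A.5), which is impossible. Hence $c_1=b_1$, and $\mathrm E[\Xi_t;u>t]=0$ for almost every $t<\bar u$.

Now $R=A-\tilde A$, and $|R-(c_0-b_0)|\le C(\bar v/t-c_0)$ on $\{u>t\}$. If $c_0\ne b_0$, then $\Xi_t$ has a strict constant sign on this event for $t$ near $\bar u$, a contradiction. This proves part 1.

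The identity $\mathrm E[WR\mid S]=0$ now gives

$$
\sum_{j\ge2}(c_j-b_j)M_j(t)=0,\qquad t>0. \tag{A.10}
$$

By Lemma A.5 and dominated convergence, the sum over the indices with $b_j>0$ tends to zero. The other terms are nonnegative, and each stays away from zero unless $c_j=0$. With Lemma A.4, this proves part 2.

Finally, multiply (A.10) by $2t$. The factors $2tb_jM_j(t)$ lie in $[0,1]$ and tend to one. Passing to the limit in the positive and negative parts separately gives part 3. ∎

**Proof of Theorem 3.** Suppose that $\phi$ masks $\theta$. By Lemma 1, it suffices to reach a contradiction.

(a) Use part 2 of Theorem 2. If $p_2=0$, then $c_j=0$ for $j>p_1$. If $q_2=0$, then $b$ has finite support containing $1,\dots,q_1$, so all $\beta_k$ vanish and $p_1\ge q_1$. Both conclusions contradict (A2).

From now on $\beta_1^\circ>0$, so all $c_j$, and hence all $b_j$, are positive.

(b) By (A2) and (a), either $p_2=1$ or $(p_1,p_2)=(1,2)$. In both cases $\beta_1>0$. Partial fractions give

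$$
c_{j+1}=K\rho^j(1+\gamma x^j),\qquad b_{j+1}=\tilde K\tilde\rho^{\,j}(1+\tilde\gamma y^j),\qquad j\ge0,
$$

with $K,\tilde K>0$, $x,y\in(-1,0]$ and $0^0=1$.

By part 3 of Theorem 2, $c_j/b_j\to1$. So $\rho=\tilde\rho$ and $K=\tilde K$. Part 1 gives $\gamma=\tilde\gamma$, and $\gamma\ne0$ because $b\ne c$. Part 3 now reads $f(x)=f(y)$, where

$$
f(z)=\sum_{j\ge1}\frac{z^j}{1+\gamma y^j}.
$$

If $p_2=1$, then $y=0$ and $f(z)=z/(1-z)$. If $p_1=1$, then $\gamma=-y$ and $f(z)=\sum_{n\ge0}y^{2n}z/(1-y^nz)$. In both cases $f'>0$ on $(-1,1)$. Hence $x=y$ and $b=c$, contrary to (A2).

(c) Theorem 2 forces $b_j=\alpha_1^\circ\rho^{j-1}$ and $\sum_{j\ge1}(c_j\rho^{1-j}-\alpha_1^\circ)=0$. The terms decay geometrically by (F3). Define

$$
D(z)=\sum_{k=0}^{q_2-1}z^k\sum_{j>k}\beta_j^\circ\rho^{-j},\qquad N(z)=\sum_{i=1}^{q_1}\alpha_i^\circ\rho^{1-i}z^{i-1}-\alpha_1^\circ D(z).
$$

Since $(1-z)D(z)=1-\sum_j\beta_j^\circ\rho^{-j}z^j$, we have

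$$
\sum_{j\ge1}(c_j\rho^{1-j}-\alpha_1^\circ)z^{j-1}=\frac{N(z)}{(1-z)D(z)}.
$$

The left side vanishes at $z=1$. Hence $N(1)=N'(1)=0$, and these are the two equations (3).

It remains to exclude (3) at the stated orders. As $N(0)=0$, Taylor's formula at $1$ gives $\int_0^1zN''(z)\,dz=0$ under (3). On $[0,1]$, the polynomial $N''$ is nonpositive if $q_1\le2$, nonnegative if $q_2\le2$, and constant if $q_1=q_2=3$. In each case $N\equiv0$. Then $c_j=\alpha_1^\circ\rho^{j-1}$ for all $j\ge1$, contrary to (A2). ∎

**Proof of Theorem 4.** Consider the vector $(w/V)^{1/2}(Z_1,\dots,Z_{q+1})$, where $V\sim\chi^2_{\nu-q}$, the $Z_l$ are standard normal, and all are independent. Condition on $l$ coordinates, with sum of squares $x$. Then $V(1+x/w)\sim\chi^2_{\nu-q+l}$. So any further coordinate is conditionally a Student $t_{\nu-q+l}$ variable scaled to variance $(w+x)/(\nu-q+l-2)$.

For $l=q$ this is the transition law of (4). The vector is exchangeable, and the stationary solution of (4) is unique (Bougerol and Picard, 1992). Hence the vector has the law of $(Y_{1-q},\dots,Y_1)$; compare Theorem 1 of Meitz, Preve and Saikkonen (2018).

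Taking $l=p$ proves (5). It also shows that $e_i=X_i/h_i(\phi^*)-1$ has a finite moment of order above two, because $\nu-q+p>4$.

By (5), the expected criterion is $\mathrm E[\log h_1(\phi)+h_1(\phi^*)/h_1(\phi)]$. Its unique minimizer is $\phi^*$, so $\hat\phi\to\phi^*$ a.s. The vector $\tau_i(\phi)=(1,X_{i-1},\dots,X_{i-p})'/h_i(\phi)$ is uniformly bounded near $\phi^*$. Put $\tau_i=\tau_i(\phi^*)$, $\Sigma=\mathrm E\tau_1\tau_1'$ and $J(y)=\mathrm E[\tau_1\mathbb I(Y_0\le y)]$. By (5), the limiting Hessian is $\mathrm E[(2e_1+1)\tau_1\tau_1']=\Sigma$, which is positive definite. Taylor expansions of the score and of $\mathcal U_n$ give, uniformly in $y$,

$$
\mathcal U_n(y,\hat\phi)=n^{-1/2}\sum_{i=1}^ne_i\{\mathbb I(Y_{i-1}\le y)-J(y)'\Sigma^{-1}\tau_i\}+o_p(1).
$$

The summands have mean zero by (5).

We now use two published results. A stationary GARCH process whose errors have finite variance and a density positive near zero is geometrically $\beta$-mixing (see Lindner, 2009). For geometrically $\beta$-mixing stationary sequences, the empirical process over a measurable VC-subgraph class with an envelope in $L^r$, $r>2$, converges weakly to a tight centred Gaussian process (Arcones and Yu, 1994).

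Apply these to the functions $e_1\mathbb I(Y_0\le y)$ and the entries of $e_1\tau_1$. It follows that $\mathcal U_n(\cdot,\hat\phi)$ has a tight centred Gaussian limit. Such a law gives positive mass to every open ball around zero. Hence $\liminf_nP(T_1<\delta)>0$ for every $\delta>0$, and the same holds for $T_2\le T_1^2$. ∎
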